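# Distributed Exponential-Multiplier Algorithms for Min-Max Optimization at Near-Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $m$ agents who minimize the largest of their private convex costs over a compact convex subset of $\mathbb R^n$. The costs are Lipschitz in the Euclidean norm, and their values and subgradients are observed with bounded noise. In each round an agent makes one oracle call and sends $O(n)$ numbers to its neighbors; other local computation is free. Let $\tau$ be the diameter of a fixed graph, or the mixing time of a time-varying doubly stochastic network. We give an algorithm whose expected error after $k$ rounds is $O(\sqrt{\log m/k})+\tilde O(\tau/k)$. For smooth costs and noise level $\sigma$, the error is $O(\sigma\sqrt{\log m/k})+\tilde O((\tau/k)^{3/2})$, so $\tilde O(\tau\varepsilon^{-2/3})$ rounds suffice with exact oracles. On worst-case fixed graphs with many agents and in high dimension, the network terms are optimal up to logarithms among all algorithms with message length polynomial in $n$, $k$ and $\log m$. We also treat directed networks that are only assumed to be strongly connected over blocks of $Q$ rounds, allowing messages of $O(n+m)$ numbers. For noisy nonsmooth costs in high dimension and $k\ge10mQ$, the optimal error is then of order exactly $\sqrt{\log m/k}+mQ/k$.

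## 1 Introduction

Srivastava, Nedić and Stipanović [19] studied how a network without a coordinator can minimize the worst of its agents' costs. Their penalty and primal-dual algorithms use exact cost values and noisy subgradients, and their analysis is asymptotic. They left open how the error scales with the number $m$ of agents, suggesting the order $m^{3/2}$ for their algorithms on some classes of costs. We ask how well any algorithm can do.

For a *sum* of costs much is known. In the nonsmooth case, the network contributes only a lower-order term, proportional to $1/k$ [18, 11, 9]. In the smooth case this term is proportional to $1/k^2$; see [1] for lower bounds.

The *maximum* is less well understood. A centralized stochastic method has error $O(\sqrt{\log m/k})$ [14]. The recent decentralized methods of Bai et al. [2] run several gossip steps between consecutive stochastic updates, so the network factor multiplies the number of updates. Their fully decentralized variant also transmits $m$-dimensional multipliers. For smooth costs with exact oracles, smoothing the maximum [15] requires order $1/\varepsilon$ network averages; a recent decentralized primal-dual method is given in [13]. Lan and Zhang [12] obtain optimal deterministic rates when a server hears every agent separately. For *affine* costs, Karmarkar, O'Carroll and Sidford [6, 7] reduced the number of matrix-vector products to $\tilde O(\varepsilon^{-2/3})$, matching the lower bound of [8]. Their method is centralized and works with vectors in $\mathbb R^m$.

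Let $G$ bound the subgradients, $R$ the diameter of the constraint set and $\sigma\le G$ the noise. Under the assumptions of Sections 2 and 4.1, with messages of $O(n)$ numbers, we obtain the error bounds

$$O\Big(GR\sqrt{\tfrac{\log m}{k}}\Big)+\tilde O\Big(GR\,\tfrac{\tau}{k}\Big)\qquad\text{for nonsmooth costs,}$$

$$O\Big(\sigma R\sqrt{\tfrac{\log m}{k}}\Big)+\tilde O\Big(GR\big(\tfrac{\tau}{k}\big)^{3/2}+LR^2\big(\tfrac{\tau}{k}\big)^2\Big)\qquad\text{for $L$-smooth costs.}$$

The leading terms do not depend on the communication graph. The second bound carries the complexity $\varepsilon^{-2/3}$ from affine to smooth convex costs, and it does so using only sums and maxima of $(n+1)$-dimensional vectors.

We prove matching lower bounds, up to logarithms, on worst-case fixed graphs with many agents and in high dimension. They match when $\sigma=G$ in the first bound and when $LR\tau\le Gk$ in the second. In particular, smooth min-max optimization needs more communication than smooth min-sum optimization. Finally, with longer messages, we determine the optimal dependence on $m$ under the connectivity assumption of [19].

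Our algorithm combines the exponential multiplier method [20], accelerated stochastic approximation [10] and local subgradient steps [11, 18]. From [6, 7] we take two ideas: learning a reweighted matrix by rank-one corrections charged to its Frobenius norm, and regularizing toward iterates at dyadic lags. We also use the local stability of softmax weights, as in [3]. Three ingredients are new:

1. The multiplier step is implicit, which lets acceleration absorb the noise in the cost values.
2. Each agent subtracts a small credit from its cost. The credits bound the total variation of the gradients that matter.
3. A path-following method carries out the implicit step without forming a vector in $\mathbb R^m$ at any agent.

Section 2 states the problem. Section 3 analyzes the multiplier algorithm, and Section 4 implements it over the network. Section 5 treats networks without weights. Section 6 proves the lower bounds, and Section 7 concludes.

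**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Square roots of vectors are taken coordinatewise. For stochastic vectors, $\mathrm{KL}(\mu,\nu)=\sum_i\mu_i\log(\mu_i/\nu_i)\ge\|\sqrt\mu-\sqrt\nu\|^2$. We put $\Lambda=\log(2m)$, $\ell=\log(2mnk)$ and $A_s=s(s+1)/2$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\tilde O$ hides powers of $\ell$.

## 2 Problem Formulation

The $m\ge2$ agents want to solve

$$\min_{x\in X}f(x),\qquad f(x)=\max_{1\le i\le m}f_i(x),\tag{1}$$

where $X\subset\mathbb R^n$ is compact and convex, with diameter at most $R$. Let $x^*$ be a solution and let $\eta^*=f(x^*)$.

There are $k$ rounds. In each round an agent may call its own oracle once and send one message on each outgoing link. The sequence of graphs is fixed in advance. The agents know their indices, $X$, $m$, $k$ and the constants in the assumptions. Local computation is exact and is not counted. Each agent outputs a point $\hat x_i\in X$, and the *error* is $\max_i\mathbb E f(\hat x_i)-\eta^*$.

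**Assumption 1** *For some $0\le\sigma\le G$, the following hold:*

*(a) Each $f_i:\mathbb R^n\to\mathbb R$ is convex, and $|f_i|\le kGR$ on $X$.*

*(b) A call by agent $i$ at $u\in\mathbb R^n$ returns a pair $(\hat f,\hat g)$. Given the past, its mean is $(f_i(u),\nabla f_i(u))$, where $\nabla f_i(u)$ is a subgradient.*

*(c) With probability 1, $\|\hat g\|\le G$, $\|\hat g-\nabla f_i(u)\|\le\sigma$ and $|\hat f-f_i(u)|\le\sigma R$.*

The bound on $|f_i|$ only serves to limit the word length. For the faster rate we add smoothness.

**Assumption 2** *Each $f_i$ has an $L$-Lipschitz gradient on $\mathbb R^n$.*

We write $L=\infty$ when this is not assumed. In all algorithms and proofs we rescale so that $G=R=1$. Every point of $X$ then has error at most 1.

Numbers are transmitted with $O(\ell)$ bits. An error is *negligible* if it can be made smaller than $e^{-C'\ell}$, for any prescribed constant $C'$, at the price of constant factors in word length and iteration counts. All magnitudes and operation counts below are at most $e^{C\ell}$, and all thresholds are at least $e^{-C\ell}$. Negligible errors therefore remain negligible when accumulated.

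## 3 Exponential Multiplier Approach

The algorithm has $T$ epochs with $b$ oracle calls in each, where $bT\le k$. For a target $\varepsilon\in[k^{-3/2},1]$, set

$$H=T^2\varepsilon,\qquad\theta=H/\Lambda,\qquad\beta=8H.$$

There are two modes, with the following requirements:

$$\text{smooth: }\ L\le H,\ \ bT\varepsilon^2\ge\sigma^2\Lambda;\qquad\text{nonsmooth: }\ T\le H,\ \ bT\varepsilon^2\ge\Lambda.\tag{2}$$

### 3.1 Local Models

Given $y\in X$, agent $i$ calls its oracle at points $u_1,\dots,u_b$ and receives $(\hat f_j,\hat g_j)$. Let $w_j=j/A_b$, so that $\sum_jw_j^2\le4/(3b)$. Put

$$g=\sum_jw_j\hat g_j,\qquad\bar M(x)=\sum_jw_j\big(\hat f_j+\langle\hat g_j,x-u_j\rangle\big).$$

The agent forms an affine model $M$, with slope $g$, of a function $h_i$.

In the smooth mode, $u_j=y$, $M=\bar M$ and $h_i=f_i$. We put $\tilde x=x$.

In the nonsmooth mode, $u_1=y$ and

$$u_{j+1}=y-\frac1{HA_j}\sum_{l\le j}l\hat g_l,\qquad M=\bar M-\frac{\|g\|^2}{2H},\qquad h_i(x)=\min_u\Big\{f_i(u)+\frac H2\|u-x\|^2\Big\}.$$

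Here $\tilde x$ denotes the minimizing $u$. By the standard properties of the Moreau envelope, $\nabla h_i(x)=H(x-\tilde x)$ is $H$-Lipschitz, $\|\tilde x-x\|\le1/H$, and $f_i-1/(2H)\le h_i\le f_i$.

In both modes we describe the noise by $\xi_j=\hat g_j-\nabla f_i(u_j)$ and

$$\bar\xi=\sum_jw_j\xi_j,\qquad e=\sum_jw_j(\hat f_j-f_i(u_j)),\qquad Z(x)=\sum_jw_j\langle\xi_j,\tilde x-u_j\rangle.$$

**Lemma 1.** *For all $x$,*

$$M(x)+D(x)\le h_i(x)+e+Z(x),\tag{3}$$

$$h_i(x)\le M(x)+H\|x-y\|^2-e+Z(y)+\delta.\tag{4}$$

*In the smooth mode, $D(x)=\|\nabla f_i(x)-\nabla f_i(y)\|^2/(2H)$ and $\delta=\|\bar\xi\|^2/(2H)$. In the nonsmooth mode, $D=0$ and $\delta=16/(bH)$.*

*Proof.* In the smooth mode, $M(x)=f_i(y)+e+\langle\nabla f_i(y)+\bar\xi,x-y\rangle$. Then (3) is the cocoercivity inequality for $f_i$, and (4) follows from smoothness and Young's inequality.

In the nonsmooth mode, let $\phi_j(u)=\hat f_j+\langle\hat g_j,u-u_j\rangle+\frac H2\|u-y\|^2$. The function $\sum_{l\le j}l\phi_l$ has Hessian $HA_jI$ and attains its minimum $m_j$ at $u_{j+1}$. Since $\|u_{j+1}-u_j\|\le2j/(HA_j)$, we have, with $m_0=0$,

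$$m_{j-1}+j\phi_j(u_j)=m_j+\tfrac12HA_j\|u_{j+1}-u_j\|^2\le m_j+4/H.$$

Summing and using $m_b=A_bM(y)$ gives

$$h_i(y)+e\le\sum_jw_j\phi_j(u_j)\le M(y)+\delta/2.\tag{5}$$

Completing the square and using the convexity of $f_i$,

$$M(x)+\frac{\|g-\nabla h_i(x)\|^2}{2H}=\bar M(\tilde x)+\frac H2\|\tilde x-x\|^2\le h_i(x)+e+Z(x).$$

This proves (3). At $x=y$, together with (5), it gives $\|g-\nabla h_i(y)\|^2/(2H)\le\delta/2+Z(y)$. Substituting this and (5) into

$$h_i(x)\le h_i(y)+\langle g,x-y\rangle+\frac{\|g-\nabla h_i(y)\|^2}{2H}+H\|x-y\|^2$$

proves (4). □

### 3.2 Multiplier-Based Algorithm

Let $2^{r(s)}$ be the largest power of two dividing $s$. We call $s'=s-2^{r(s)}$ the *parent* of $s$. Put

$$K=1+\lfloor\log_2T\rfloor,\qquad\theta_0=\theta,\qquad\theta_r=\theta/K\ \ (r\ge1),\qquad\vartheta_s=\sum_{r=0}^{r(s)}\theta_r\in[\theta,2\theta].$$

The algorithm starts from a common point $x_0=z_0\in X$ and the uniform stochastic vector $\mu_0$. In epoch $s=1,\dots,T$, agent $i$ builds its model $M_{i,s}$, with slope $g_{i,s}$, at

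$$y_s=(A_{s-1}x_{s-1}+sz_{s-1})/A_s.$$

It sets $q_{i,s}(z)=sM_{i,s}(z)-c_{i,s}$. The *credit* $c_{i,s}$ is zero in the nonsmooth mode and when $s'=0$. Otherwise,

$$c_{i,s}=\frac{A_{s'}\|g_{i,s}-g_{i,s'}\|^2}{16HT}.$$

For stochastic vectors $\mu$, define

$$\mathcal K_s(\mu)=\sum_{r=0}^{r(s)}\theta_r\mathrm{KL}(\mu,\mu_{s-2^r}),\qquad\Psi_s(z)=\max_\mu\{\langle\mu,q_s(z)\rangle-\mathcal K_s(\mu)\}+\frac\beta2\|z-z_{s-1}\|^2.$$

The agents find a common point $z_s\in X$ at negligible distance from the minimizer of $\Psi_s$ over $X$. They then set

$$x_s=\frac{A_{s-1}x_{s-1}+sz_s}{A_s},\qquad\lambda_{i,s}=\frac1{\vartheta_s}\Big(q_{i,s}(z_s)+\sum_{r=0}^{r(s)}\theta_r\lambda_{i,s-2^r}\Big),\qquad\mu_{i,s}\propto e^{\lambda_{i,s}},\tag{6}$$

with $\lambda_{i,0}=0$. Thus $\mu_s$ attains the maximum in $\Psi_s(z_s)$, and agent $i$ computes $\lambda_{i,s}$ by itself. The output is $x_T$.

### 3.3 Algorithm Convergence

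Write $d_s=\|z_s-z_{s-1}\|$ and $\delta_s=\max_i\delta_{i,s}$. We will use

$$A_s\|x_s-y_s\|^2\le2d_s^2,\qquad\|x_{s-1}-y_s\|\le s/A_s.\tag{7}$$

We first show that the slack $D$ in (3) pays for the credits.

**Lemma 2.** *Let $U_{i,s}=-se_{i,s}+A_{s-1}Z_{i,s}(x_{s-1})+A_sZ_{i,s}(y_s)$. For every $i$,*

$$A_Th_i(x_T)\le\sum_{s=1}^T\big(q_{i,s}(z_s)+3Hd_s^2+2A_s\delta_s+U_{i,s}\big).$$

*Proof.* We drop the index $i$. Apply (4) at $x_s$, write $A_sM_s(x_s)=A_{s-1}M_s(x_{s-1})+sM_s(z_s)$, and apply (3) at $x_{s-1}$. Summing over $s$ gives

$$A_Th(x_T)\le\sum_s\big(sM_s(z_s)-A_{s-1}D_s(x_{s-1})+2Hd_s^2+A_s\delta_s+U_s\big).\tag{8}$$

This settles the nonsmooth mode.

In the smooth mode, let $\nabla_s=\nabla f_i(y_s)$. For fixed $r$, the intervals $(s',s]$ with $r(s)=r$ are disjoint and have length $2^r$. These lengths sum over $r$ to at most $2T$. By the Cauchy–Schwarz inequality,

$$\sum_{s:\,s'\ge1}A_{s'}\|\nabla_s-\nabla_{s'}\|^2\le2T\sum_{s\ge2}A_{s-1}\|\nabla_s-\nabla_{s-1}\|^2\le8HT\sum_s\big(A_{s-1}D_s(x_{s-1})+Hd_s^2\big).$$

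For the last step we inserted $\nabla f_i(x_{s-1})$ between $\nabla_s$ and $\nabla_{s-1}$, and used $L\le H$ and (7).

Next, $\|g_s-g_{s'}\|^2\le2\|\nabla_s-\nabla_{s'}\|^2+4\|\bar\xi_s\|^2+4\|\bar\xi_{s'}\|^2$, and each index occurs at most $T$ times as $s$ or $s'$. Hence

$$\sum_sc_s\le\sum_s\big(A_{s-1}D_s(x_{s-1})+Hd_s^2+A_s\delta_s\big).$$

Combining this with (8) proves the lemma. □

The next result bounds the error together with the quantities that will determine the communication cost.

**Theorem 1.** *Let Assumption 1 and (2) hold, and let each $z_s$ be determined before the oracle calls of the next epoch. Then*

$$W=A_T(f(x_T)-\eta^*)+\sum_{s=1}^T\big(Hd_s^2+\mathcal K_s(\mu_s)+\langle\mu_s,c_s\rangle\big)$$

*satisfies $\mathbb P(W>CH(1+t))\le3e^{-t}$ for all $t\ge0$. In particular, $\mathbb Ef(x_T)-\eta^*\le C\varepsilon$.*

*Proof.* From (6),

$$q_{i,s}(z_s)-\langle\mu_s,q_s(z_s)\rangle=\sum_{r=0}^{r(s)}\theta_r\log\frac{\mu_{i,s}}{\mu_{i,s-2^r}}-\mathcal K_s(\mu_s).$$

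For each $r$, the logarithms telescope over the multiples of $2^r$. Therefore

$$\sum_sq_{i,s}(z_s)\le2\theta\log m+\sum_s\big(\langle\mu_s,q_s(z_s)\rangle-\mathcal K_s(\mu_s)\big).\tag{9}$$

The accuracy of $z_s$ gives $\langle\nabla\Psi_s(z_s),z_s-x^*\rangle\le H/T$, that is,

$$\langle\mu_s,q_s(z_s)-q_s(x^*)\rangle\le4H\big(\|z_{s-1}-x^*\|^2-\|z_s-x^*\|^2-d_s^2\big)+H/T.\tag{10}$$

Let $V_{i,s}=s(e_{i,s}+Z_{i,s}(x^*))$. By (3) and the variational formula for relative entropy,

$$\langle\mu_s,q_s(x^*)\rangle\le s\eta^*-\langle\mu_s,c_s\rangle+\tfrac12\mathcal K_s(\mu_s)+\tfrac\theta2\log\langle\mu_{s-1},e^{2V_s/\theta}\rangle.\tag{11}$$

We combine (9)–(11) with Lemma 2. In the nonsmooth mode, replacing $h_i$ by $f_i$ costs $A_T/(2H)\le H$. We obtain $W\le CH+2(W_1+W_2+W_3)$, where

$$W_1=\frac\theta2\sum_s\log\langle\mu_{s-1},e^{2V_s/\theta}\rangle,\qquad W_2=\max_i\sum_sU_{i,s},\qquad W_3=2\sum_sA_s\delta_s.$$

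In the smooth mode $\|\tilde x-u_j\|=\|x-y\|$, and in the nonsmooth mode $\|\tilde x-u_j\|\le\|x-y\|+2/T$. By (7), each of $U_{i,s}$ and $V_{i,s}$ is therefore a sum of $b$ martingale differences bounded by $6\sigma Tw_j$. By Hoeffding's lemma and (2), its conditional moment generating function at $2/\theta$ is at most

$$\exp\big(96\sigma^2T^2/(b\theta^2)\big)\le e^{96\Lambda/T}.$$

Thus $\mathbb Ee^{2W_1/\theta}\le e^{96\Lambda}$ and $\mathbb Ee^{2W_2/\theta}\le me^{96\Lambda}$.

In the nonsmooth mode, (2) gives $W_3\le32T^3/(bH)\le32\theta$. In the smooth mode, $W_3=0$ if $\sigma=0$. If $\sigma>0$, we use Pinelis's inequality [17]: a Euclidean martingale with increments bounded by $a_j$ has norm at least $t$ with probability at most $2\exp(-t^2/(2\sum a_j^2))$. It gives $\mathbb E\exp(b\|\bar\xi_{i,s}\|^2/(8\sigma^2))\le2$. By (2), $W_3/\theta$ is at most a convex combination over $s$ of the variables $b\max_i\|\bar\xi_{i,s}\|^2/\sigma^2$. Hence $\mathbb Ee^{W_3/(8\theta)}\le2m$.

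By Markov's inequality, each $W_j$ exceeds $C\theta(\Lambda+t)$ with probability at most $e^{-t}$. Since $\theta\Lambda=H$ and $\Lambda\ge1$, the tail bound follows. All terms of $W$ are nonnegative and $H/A_T\le2\varepsilon$, which gives the last claim. □

## 4 Low-Rank Preconditioning Approach

It remains to minimize $\Psi_s$ over the network. When $\varepsilon=T^{-3/2}$, its condition number can be of order $T$. We show that a polylogarithmic number of network averages per epoch nevertheless suffices, on average over the epochs.

### 4.1 Assumptions

**Assumption 3** *One of the following holds:*

*(a) The graph is fixed and strongly connected, with diameter at most $\tau$. The agents know shortest-path trees to and from agent 1.*

*(b) The graphs support doubly stochastic weight matrices, and each agent knows its current row. Every product of $\tau$ consecutive matrices has all entries at least $1/(2m)$.*

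The network assumption of [19], with connectivity period $Q$ and positive weights at least $w_{\min}$, implies (b) with $\tau=O(m^2Q\Lambda/w_{\min})$; see Lemma 2 there.

Suppose that each agent holds a vector in $\mathbb R^{n+1}$ with entries of magnitude at most $e^{C\ell}$. An *aggregation* gives all agents the same approximation, with negligible error, of the sum or the coordinatewise maximum of these vectors.

**Lemma 3.** *Under Assumption 3 with $\tau\le k$, an aggregation takes $O(\tau\ell)$ rounds with messages of $O(n\ell)$ bits.*

*Proof.* In case (a), use the two trees. In case (b), forwarding maxima of rounded values for $\tau$ rounds gives everyone the same maximum. Averaging halves the largest deviation from the mean every $\tau$ rounds. For a sum, the agents average for $O(\tau\ell)$ rounds, multiply by $m$, and agree on the result by taking a maximum. Rounding errors accumulate only additively. □

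A maximum followed by a sum normalizes any vector of exponential weights. Hence $O(1)$ aggregations give each agent its own weight with negligible relative error, and give everyone the weighted mean of the slopes.

### 4.2 A Path of Subproblems

Fix an epoch $s$, and write $q=q_s$ and $\vartheta=\vartheta_s$. Let $\bar\mu$ be the minimizer of $\mathcal K_s$. It is a normalized geometric mean of earlier multipliers, and $\mathcal K_s(\mu)=\vartheta\,\mathrm{KL}(\mu,\bar\mu)+\mathcal K_s(\bar\mu)$. For $t\in[0,1]$, define the stochastic vector $\mu(t,z)$ and the function $\Psi^t$ by

$$\mu_i(t,z)\propto\bar\mu_ie^{tq_i(z)/\vartheta},\qquad\Psi^t(z)=\vartheta\log\sum_i\bar\mu_ie^{tq_i(z)/\vartheta}+\frac\beta2\|z-z_{s-1}\|^2.$$

Let $z(t)$ minimize $\Psi^t$ over $X$, and put $\mu(t)=\mu(t,z(t))$. Then $z(0)=z_{s-1}$, and $z(1)$ minimizes $\Psi_s$. Set

$$\mathcal D(t)=\frac\beta2\|z(t)-z_{s-1}\|^2+\vartheta\,\mathrm{KL}(\mu(t),\bar\mu).$$

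**Lemma 4.** *The function $\mathcal D$ is nondecreasing. For $0<t<u\le1$,*

$$\frac\beta2\|z(u)-z(t)\|^2+\theta\big\|\sqrt{\mu(u)}-\sqrt{\mu(t)}\big\|^2\le\Big(\frac ut-1\Big)\big(\mathcal D(u)-\mathcal D(t)\big).$$

*Proof.* Let $B$ be the Bregman distance of $\omega(z,\mu)=\frac\beta2\|z\|^2+\vartheta\sum_i\mu_i\log\mu_i$. Write $p_t=(z(t),\mu(t))$ and $a_t=\nabla\omega(p_t)-\nabla\omega(p_0)$. The operator $F(z,\mu)=(\sum_i\mu_i\nabla q_i,-q(z))$ satisfies $\langle F(p)-F(p'),p-p'\rangle=0$. The optimality condition is $\langle F(p_t)+a_t/t,p-p_t\rangle\ge0$ for all feasible $p$.

Adding this condition for $(t,p_u)$ and for $(u,p_t)$ gives $\langle a_t/t-a_u/u,p_u-p_t\rangle\ge0$. Hence

$$B(p_u,p_t)\le\langle a_u-a_t,p_u-p_t\rangle\le(u/t-1)\langle a_t,p_u-p_t\rangle.$$

The three-point identity gives $\langle a_t,p_u-p_t\rangle=\mathcal D(u)-\mathcal D(t)-B(p_u,p_t)$. Both claims follow. □

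### 4.3 Tracking the Curvature

Let $\Gamma_s$ be the $m\times n$ matrix with rows $sg_{i,s}$, and let $\Gamma_0=0$. For positive weights $\nu$, define

$$Y(\nu,\Gamma)=(I-vv^\top)\operatorname{diag}(\sqrt\nu)\,\Gamma,\qquad v=\sqrt\nu/\|\sqrt\nu\|.$$

Row $i$ is $\sqrt{\nu_i}$ times the difference between row $i$ of $\Gamma$ and the weighted mean row. Agent $i$ can thus form it after one aggregation. We have

$$\nabla^2\Psi^t(z)=\beta I+\frac{t^2}\vartheta Y^\top Y\ \text{ for }Y=Y(\mu(t,z),\Gamma_s),\qquad\|Y(\nu,\Gamma)x\|^2=\min_{a\in\mathbb R}\sum_i\nu_i((\Gamma x)_i-a)^2.\tag{12}$$

Suppose that the rows of $\Gamma'$ have norm at most $T$, and that the total weights of $\nu,\nu'$ lie in $[1/e,e]$. Since $I-vv^\top$ is a projection and $v$ is a Lipschitz function of $\sqrt\nu$,

$$\|Y(\nu,\Gamma)-Y(\nu',\Gamma')\|_F\le\|\operatorname{diag}(\sqrt\nu)(\Gamma-\Gamma')\|_F+CT\|\sqrt\nu-\sqrt{\nu'}\|.\tag{13}$$

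Put $Y_s=Y(\mu_s,\Gamma_s)$. Each epoch stores an approximation $\hat Y_s$ of $Y_s$, starting from $\hat Y_0=0$. Agent $i$ keeps only row $i$, while all agents keep the $n\times n$ matrix $\hat Y_s^\top\hat Y_s$.

In epoch $s$, the agents start from $\hat Y=\hat Y_{s'}$ and follow a sequence of targets $Y$. Let

$$E=(Y-Y_{s'})-(\hat Y-\hat Y_{s'}),\qquad\gamma=\sqrt{\beta\theta}/(3K).$$

To *track* a target, they repeat the following search until it ends without a correction.

> Agent 1 draws and shares a uniformly random unit vector $v$. The agents apply $v\leftarrow E^\top Ev/\|E^\top Ev\|$ up to $C\ell$ times, ending the search if a denominator vanishes. If a denominator is at least $2\gamma^2$, they end the search with the correction $\hat Y\leftarrow\hat Y+(Ev)v^\top$, using the new $v$.

A product $E^\top Ev$ is one aggregation. A correction is local in each row, and updating $\hat Y^\top\hat Y$ requires only $\hat Y^\top Ev$ and $\|Ev\|^2$. A search therefore costs $O(\ell)$ aggregations.

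Call a starting vector *good* if its component along a fixed top right singular vector of $E$ has magnitude at least $k^{-3}/\sqrt n$. This fails with probability at most $k^{-3}$.

**Lemma 5.** *Suppose that all starting vectors are good. After a target is tracked, $\|Y-\hat Y\|^2\le\beta\theta$. If the sequence of targets, starting from $Y_{s'}$, has total Frobenius length $\Pi$, then there are at most $2\Pi^2/\gamma^2$ corrections.*

*Proof.* Suppose that $\|E\|>3\gamma$ and no denominator reaches $2\gamma^2$. The top component of $v$ then grows by a factor of at least 4 in each iteration, even with negligible errors. This cannot last for $C\ell$ iterations. So tracking ends with $\|E\|\le3\gamma$. Each epoch reaches 0 in at most $K$ parent steps, and induction gives $\|Y-\hat Y\|\le3K\gamma$.

For a unit vector $v$ and its successor $v^+$, Jensen's inequality for the spectral measure of $E^\top E$ gives $\|Ev^+\|^2\ge\|E^\top Ev\|$. Allowing for negligible errors, a correction therefore lowers $\|E\|_F^2$ by $\|Ev^+\|^2\ge\gamma^2$. Always $\|E\|_F\le\Pi$, so moving the target by a distance $a$ raises $\|E\|_F^2$ by at most $2\Pi a$. The total increase is at most $2\Pi^2$. □

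### 4.4 Subproblem Algorithm

Let $\varrho=\theta/(2T)$. The agents make attempts with $\kappa=1,2,4,\dots$, each starting from $\hat Y_{s'}$. An attempt uses the grid

$$t_0=0,\qquad t_j=(1+1/\kappa)^{j-S}\quad(1\le j\le S),\qquad S=\lceil C\ell\kappa\rceil,$$

where $C$ is large enough that $t_1T/\beta\le\varrho/4$. Starting from $\hat z_0=z_{s-1}$ and $\pi_0=\bar\mu$, stage $j$ proceeds as follows.

1. Let $\pi=\mu(t_j,\hat z_{j-1})$. Let $\nu_j$ be the coordinatewise projection of $\pi_{j-1}$ on the box $[\pi/e,e\pi]$.
2. Track $Y(\nu_j,\Gamma_s)$, and put $P=\beta I+(t_j^2/\vartheta)\hat Y^\top\hat Y$.
3. Let $X_j=\{z\in X:\|z-\hat z_{j-1}\|\le\varrho\}$. Starting from $\hat z_{j-1}$, take $C\ell$ steps
$$z\leftarrow\operatorname*{argmin}_{u\in X_j}\Big\{\langle\nabla\Psi^{t_j}(z),u\rangle+\tfrac{25}2(u-z)^\top P(u-z)\Big\}.$$
Call the result $\hat z_j$, and put $\pi_j=\mu(t_j,\hat z_j)$.

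After the last stage, the agents set $z_s=\hat z_S$, track $Y_s$ and store $\hat Y_s$. An attempt is abandoned if some $\|\hat z_j-\hat z_{j-1}\|$ exceeds $\varrho/2$, or if it uses more than $C_1\ell^4\kappa$ aggregations. Here $C_1$ is a sufficiently large constant.

### 4.5 Algorithm Convergence

We measure the difficulty of epoch $s$ by

$$n_s=1+\frac{T^2\mathcal D(1)}{\beta\theta^2}+\frac{F_s^2}{\beta\theta},\qquad F_s=\|Y(\mu(1),\Gamma_s)-Y_{s'}\|_F.$$

**Lemma 6.** *If all starting vectors are good, the subproblem algorithm uses $O(\ell^4n_s)$ aggregations and returns a point at negligible distance from $z(1)$.*

*Proof.* For $z\in X_j$, each exponent $t_jq_i(z)/\vartheta$ differs by at most $1/2$ from its value at $\hat z_{j-1}$. So $\mu(t_j,z)$ lies in the box $[\pi/e,e\pi]$ and is within a factor $e^2$ of $\nu_j$. By (12) and Lemma 5, the Hessian is within a factor $3e^2$ of $P$. With negligible errors included,

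$$P/25\preceq\nabla^2\Psi^{t_j}\preceq25P\qquad\text{on }X_j.$$

Compare a gradient step with moving a fraction $1/625$ of the way to the minimizer over $X_j$. This shows that each step multiplies the optimality gap by at most $1-1/625$, up to a negligible additive error. Thus $\hat z_j$ is at negligible distance from that minimizer. If the distance test passes, the minimizer is interior to the ball, so it equals $z(t_j)$. Every completed attempt is therefore correct.

Now let $\kappa\ge128n_s$. Lemma 4 gives $\|z(t_j)-z(t_{j-1})\|\le\varrho/4$ for $j\ge2$. The same holds for $j=1$, since $\|z(t_1)-z(0)\|\le t_1T/\beta$. By induction, $z(t_j)\in X_j$ and the distance test always passes.

Lemma 4 and the Cauchy–Schwarz inequality also give

$$\sum_{j=1}^S\big\|\sqrt{\mu(t_j)}-\sqrt{\mu(t_{j-1})}\big\|\le\big(1+\sqrt{S/\kappa}\big)\sqrt{\mathcal D(1)/\theta}\le C\sqrt{\ell\,\mathcal D(1)/\theta}.$$

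The same bound holds for the $\pi_j$, up to a negligible error. Since $\pi_j$ belongs to the box of stage $j$, the vector $\nu_j$ lies coordinatewise between $\pi_{j-1}$ and $\pi_j$. Inserting the $\sqrt{\nu_j}$ into the sequence $\sqrt{\pi_j}$ therefore at most doubles its length.

By (13), the targets have length $\Pi$ with $\Pi^2\le C(F_s^2+T^2\ell\mathcal D(1)/\theta)$, up to a negligible error. Lemma 5 then allows at most $C\ell^3n_s$ corrections. The searches and gradient steps use $O(\ell(S+\ell^3n_s))=O(\ell^4\kappa)$ aggregations, so the attempt is completed. The budgets of the earlier attempts form a geometric series. □

We can now prove the main result.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and put $\tilde\tau=\tau\ell^9$. With suitable parameters, the algorithm runs in $k$ rounds, uses messages of $O(n\ell)$ bits, and has the following guarantees.*

*(a) In the nonsmooth mode, its error is at most*

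$$CGR\Big(\sqrt{\frac{\log m}k}+\frac{\tilde\tau}k\Big).$$

*(b) Under Assumption 2, in the smooth mode, its error is at most*

$$C\Big(\sigma R\sqrt{\frac{\log m}k}+GR\Big(\frac{\tilde\tau}k\Big)^{3/2}+LR^2\Big(\frac{\tilde\tau}k\Big)^2\Big).$$

*Proof.* Let $T=\lfloor k/(C_2\tilde\tau)\rfloor$ for a large constant $C_2$, and let $b=\lfloor k/(2T)\rfloor$. In the two modes take, respectively,

$$\varepsilon=\max\Big\{\sqrt{\tfrac\Lambda{bT}},\tfrac1T\Big\},\qquad\varepsilon=\max\Big\{\sigma\sqrt{\tfrac\Lambda{bT}},T^{-3/2},\tfrac L{T^2}\Big\}.$$

If $T=0$ or $\varepsilon>1$, the output $x_0$ satisfies the claim. Otherwise (2) holds, $k/4\le bT\le k/2$, and $H^2\ge T$. The agents output $x_0$ if time runs out.

For the analysis, continue the process with exact minimizers of $\Psi_s$ once a starting vector is not good or time runs out. Theorem 1 applies to this modified process. With probability at least $1-4k^{-2}$, all starting vectors drawn in the $k$ rounds are good and $W\le CH\ell$. We show that time does not run out on this event.

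Up to a negligible error, $\mathcal D(1)\le4Hd_s^2+\mathcal K_s(\mu_s)$ in epoch $s$. The middle terms of the $n_s$ therefore sum to at most

$$CT^2H\ell/(\beta\theta^2)\le C\ell^3T^2/H^2\le C\ell^3T.$$

In the nonsmooth mode, $F_s\le2T$ and $H\ge T$, so $\sum_sF_s^2/(\beta\theta)\le\Lambda T$.

In the smooth mode, row $i$ of $\Gamma_s-\Gamma_{s'}$ has squared norm at most $2(s-s')^2+64HTc_{i,s}$. Also,

$$\sum_s(s-s')^2\le2T^2,\qquad\|\sqrt{\mu_s}-\sqrt{\mu_{s'}}\|^2\le K\mathcal K_s(\mu_s)/\theta.$$

By (13) and the bound on $W$,

$$\sum_s\frac{F_s^2}{\beta\theta}\le\frac{C\Lambda}{H^2}\big(T^2+H^2T\ell+T^2\ell^3\big)\le C\ell^4T.$$

In both modes, $\sum_sn_s\le C\ell^4T$. By Lemmas 3 and 6, communication takes at most $C\tau\ell^9T\le k/2$ rounds. The actual and modified processes thus agree on the event above. The error is at most $C\varepsilon+4k^{-2}\le C\varepsilon$. □

## 5 Networks Without Weights

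We now keep only the connectivity part of the network assumption in [19].

**Assumption 4** *When time is divided into consecutive blocks of $Q$ rounds, the union of the directed graphs in each block is strongly connected.*

With longer messages, the agents can share their models by random linear network coding. The dissemination argument below follows Haeupler and Karger [5].

**Theorem 3.** *Let Assumptions 1 and 4 hold, let the costs be $L$-smooth with $0\le L\le\infty$, and let $k\ge10mQ$. There is an algorithm with messages of $O((n+m)\ell)$ bits and error at most*

$$C\Big(GR\sqrt{\frac{\log m}k}+\min\Big\{LR^2\Big(\frac{mQ}k\Big)^2,\ GR\frac{mQ}k\Big\}\Big).$$

*Proof.* In epoch $s$, agent $i$ rounds the $n+1$ coefficients of $q_{i,s}+\sum_r\theta_r\lambda_{i,s-2^r}$. It encodes them over a field $\mathbb F$ of size $a\in[4k,8k)$, and attaches the $i$th unit vector of $\mathbb F^m$ as a header. In each round, every agent sends a uniformly random linear combination of all packets it holds.

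Fix a nonzero $v\in\mathbb F^m$. Call an agent *informed* if one of its headers is not orthogonal to $v$. Initially some agent is informed. Until all are informed, each block contains an edge leaving the set informed at its start. So that set grows with conditional probability at least $1-1/a$.

Failure to inform everyone in $4m$ blocks requires at least $3m$ unsuccessful blocks. Its probability is at most $2^{4m}a^{-3m}$. By a union bound over $v$, with probability at least $1-k^{-2}$ every agent's headers span $\mathbb F^m$ after $5mQ$ rounds.

All agents then decode the data and minimize the same rounded version of $\Psi_s$. By strong convexity, its minimizer is at negligible distance from the true one. Apply Theorem 1 with

$$T=\lfloor k/(10mQ)\rfloor,\qquad b=\lfloor k/(2T)\rfloor,\qquad\varepsilon=\max\big\{\sqrt{\Lambda/(bT)},\ \min\{L/T^2,1/T\}\big\},$$

using the smooth mode exactly when $L\le T$. Decoding failures add at most $1/k$ to the error. □

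## 6 Lower Bounds

Our lower bounds apply to arbitrary randomized algorithms with bounded message length. They combine chain constructions of the kind used in [1, 3, 8] with the following communication problem.

Alice holds a map $\pi_A$ and Bob a map $\pi_B$, both from $\{1,\dots,N\}$ to itself, where $N$ is even. Let $\pi_t=\pi_A$ for odd $t$ and $\pi_t=\pi_B$ for even $t$. Put $j_0=1$ and $j_t=\pi_t(j_{t-1})$.

**Theorem 4** (Nisan and Wigderson [16]; Yehudayoff [21]). *A public-coin protocol with fewer than $J$ messages that finds the parity of $j_J$, with probability at least $2/3$ on every input, uses at least $cN/J^2-CJ\log N$ bits.*

We pass from networks to two parties by a standard simulation; compare [4].

**Lemma 7.** *Let Alice's agents and Bob's agents be joined only by a path of $D$ edges, whose inner agents have known costs. Then $k'$ communication rounds with $B$-bit messages can be simulated with $2\lceil k'/D\rceil$ messages and $O(k'B)$ bits. Afterwards, each agent's output is known to one of the parties.*

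*Proof.* Given the public coins, the states of the inner agents are determined by what the two endpoints send into the path. What one endpoint sends in round $t$ depends on the other's messages only up to round $t-D$. The parties can therefore exchange their endpoints' messages in batches of $D$ rounds. □

**Theorem 5.** *Fix $p\ge1$, and consider algorithms whose messages have at most $(nk\ell)^p$ bits. The following lower bounds on the worst-case error hold under Assumption 1, where $C_p$ depends only on $p$.*

*(a) On every network and in every dimension, there is a set $X$ for which affine costs force error at least $c\sigma R\min\{1,\sqrt{\log m/k}\}$.*

*(b) Let $3\le\tau\le k$ and $m\ge(2k)^{C_p}$. There are a fixed undirected graph of diameter $\tau$, a dimension $n\le Ck^3\log m$ and a set $X$ for which affine costs force error at least $cGR(\tau/k)^{3/2}$. In the same setting, $L$-smooth costs with $0\le L\le\infty$ force error at least*

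$$c\min\{LR^2(\tau/k)^2,\ GR\tau/k\}.\tag{14}$$

*(c) Let $k\ge mQ$. There are a network satisfying Assumption 4, a dimension $n\le C_pk^3\log(2k)$ and a set $X$ for which (14) holds with $mQ$ in place of $\tau$.*

*Parts (b) and (c) hold even when each agent knows its own cost exactly.*

*Proof.* (a) Let $X$ be the ball of radius $1/2$. Assign the sign $\chi_i=1$ to $h=\lfloor m/2\rfloor$ agents and $\chi_i=-1$ to the others. For a hidden index $I$, let

$$f_i(x)=\sigma a(\mathbf 1_{\{i=I\}}+\chi_ix_1),\qquad a=\min\Big\{\tfrac12,\sqrt{\log(1+h/4)/(4k)}\Big\}.$$

Gradients are exact. A value is reported as $\sigma a\chi_ix_1\pm\sigma/2$, where the plus sign has probability $\frac12+a\mathbf 1_{\{i=I\}}$.

Let $I$ be uniform in either sign class. The joint law of all $mk$ random signs has $\chi^2$-divergence at most $((1+4a^2)^k-1)/h\le1/4$ from the law of fair signs. The laws for the two classes are therefore within total variation distance $1/2$. On average over the classes, the output satisfies $\chi_Ix_1\ge0$ with probability at least $1/4$. Since $f(x)=\sigma a(1+\chi_Ix_1)$ on $X$, such an output has error at least $\sigma a/2$.

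(b) Take a path with $D=\tau-2$ edges, and attach all other agents as leaves to its two ends. Put $J=2\lceil k/D\rceil+3\le11k/\tau$. Let $N$ be the largest even integer not exceeding $m/(8k)$.

Normalized random sign vectors provide unit vectors $v_1,\dots,v_N$ in dimension $O(J^2\log N)$ with $|\langle v_j,v_l\rangle|\le\alpha=1/(32J)$ for $j\ne l$. With $\rho=1/(2\sqrt J)$, let

$$X=\{(x^1,\dots,x^J):\|x^t\|\le\rho\text{ for all }t\},$$

which has diameter 1. Define the affine functions

$$\psi_{1,1}(x)=\rho-\langle v_{j_1},x^1\rangle,\qquad\psi_{t,j}(x)=\langle v_j,x^{t-1}\rangle-\langle v_{\pi_t(j)},x^t\rangle\quad(2\le t\le J,\ j\le N).$$

Alice knows those with odd $t$, and Bob those with even $t$. At the point with $x^t=\rho v_{j_t}$, all of them are at most $2\rho\alpha$. For every $x$,

$$\sum_{t=1}^J\psi_{t,j_{t-1}}(x)=\rho-\langle v_{j_J},x^J\rangle.\tag{15}$$

For $x\in X$, at most one $j$ satisfies $\langle v_j,x^J\rangle\ge3\rho/4$, because $\|v_j+v_l\|<3/2$ for $j\ne l$. So any $x\in X$ at which (15) is at most $\rho/4$ reveals $j_J$.

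No algorithm can output such a point with probability $2/3$ on all inputs. Otherwise Lemma 7, with one further message for the answer, would give a protocol with fewer than $J$ messages and $O(k(nk\ell)^p)$ bits. For large $C_p$, this contradicts Theorem 4.

For the first claim, give each function $\psi_{t,j}/2$ to a separate leaf on its owner's side, and give all other agents cost zero. Then $\eta^*\le\rho\alpha$. At any point with $f(x)-\eta^*\le\rho/(16J)$, the sum (15) is at most $3\rho/16$. By Markov's inequality, some input has expected error at least $\rho/(48J)\ge c(\tau/k)^{3/2}$.

For (14), give the two ends of the path the costs

$$f_A=\frac1{\sqrt{2J}}\sum_{t\text{ odd}}\max\{0,\max_j\psi_{t,j}\},\qquad f_B=\frac1{\sqrt{2J}}\sum_{t\text{ even}}\max\{0,\max_j\psi_{t,j}\},$$

and give all other agents cost zero. The terms in each sum involve disjoint blocks of variables, so both costs are 1-Lipschitz. Moreover, $\eta^*\le2J\rho\alpha/\sqrt{2J}$. At any point with error at most $\varepsilon_0=1/(50J)$, the sum (15) is at most $2\sqrt{2J}(\eta^*+\varepsilon_0)\le\rho/4$. This proves (14) for $L=\infty$.

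For $0<L<\infty$, replace the two costs by their $(1/\varepsilon_0)$-smooth Moreau envelopes, multiplied by $a=\min\{1,L\varepsilon_0\}$. The new costs are $L$-smooth. Error $a\varepsilon_0/2$ for them implies error at most $\varepsilon_0$ for the old costs. Hence some input has expected error at least $a\varepsilon_0/6$, which is (14).

(c) Arrange the $m$ agents in a path whose edges are present only in the last round of each block. Apply the proof of (14) with $D=m-1$, $k'=\lfloor k/Q\rfloor$ and $J=2\lceil k'/D\rceil+3\le9k/(mQ)$. Take $N$ to be a sufficiently large power of $2k$, depending only on $p$. □

## 7 Conclusion

Theorems 2 and 5 determine the min-max rate, up to logarithms, on worst-case fixed graphs with many agents and in high dimension. This holds for nonsmooth costs with $\sigma=G$, and for smooth costs with any $\sigma\le G$ and $LR\tau\le Gk$. The term $(\tau/k)^{3/2}$ has no counterpart for sums, since a sum of affine costs is minimized after one aggregation. Under the connectivity assumption of [19], with $\sigma=G$, $k\ge10mQ$ and messages of $O(n+m)$ numbers, Theorems 3 and 5 match in high dimension up to a universal constant.

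Our algorithms need the Euclidean norm, bounded noise and known problem constants. The algorithm of Theorem 2 stores $n\times n$ matrices, and we have not optimized its logarithmic factors. Our lower bound with exponent $3/2$ concerns the diameter of a fixed graph. Whether that exponent is also optimal in terms of the mixing time remains open.
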